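\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\wprox}{WProx}

\title[A heavy ball proof of convergence for ARWP]{A heavy ball proof of convergence for accelerated regularized Wasserstein proximal sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the convergence results of Tan, Osher and Li for the accelerated regularized Wasserstein proximal (ARWP) flow with Gaussian initial and target distributions. A rescaled standard deviation of the particles moves exactly as a heavy ball in a scalar potential. The underdamped, critical and overdamped Lyapunov estimates then follow, with unchanged rates, from one identity and the smallest eigenvalue of a $2\times2$ matrix. No optimal transport theory is used, and the argument covers every positive damping. The asymptotic rates in continuous and discrete time are read off from the curvature of the potential. We also find that the original convergence statement needs one exception: with positive regularization, exactly one orbit of the scalar dynamics collapses to a point mass, and all others reach the stationary distribution.
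\end{abstract}
\maketitle

\section{Introduction}
Let $V:\R^d\to\R$ be a potential, and suppose that samples are wanted from $\pi\propto\exp(-V)$. Score-based methods produce them by moving particles deterministically, with the score $\nabla\log\rho_t$ of their law $\rho_t$ taking the place of noise. Adding momentum gives the accelerated flows of \cite{taghvaei,wang}. Since an empirical measure has no score, some smoothing is required, and \cite{noise} uses the regularized Wasserstein proximal operator $\wprox_{T,V}$ of \cite{kernel} for this purpose. Tan, Osher and Li \cite{TOL} combine the two ideas in the \emph{ARWP flow}
\begin{equation}\label{eq:arwp}
\dot X=P,\qquad \dot P=-aP-\nabla V(X)-\nabla\log\wprox_{T,V}\rho_t(X),
\end{equation}
with damping $a>0$ and regularization $T\ge0$.

The main theorem of \cite{TOL}, stated there as Propositions 3 and 4 and Corollary 1, is the non-asymptotic convergence of \eqref{eq:arwp} for Gaussians, with explicit decay rates for a Lyapunov function. Its proof, the only one that we know, carries out separate calculations for three damping regimes. It also imports a bound on the KL divergence from displacement convexity \cite{wang}, by way of the Bakry--\'Emery criterion and Gaussian transport maps.

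We work instead with a scale variable $y$, in which \eqref{eq:arwp} becomes Polyak's heavy ball equation \cite{polyak}
\begin{equation}\label{eq:ball}
\ddot y+a\dot y+U'(y)=0.
\end{equation}
For $T=0$ this substitution is known from Gaussian solutions of the isothermal Euler equations; see \cite{carles}, and \cite[Eq.~(29)]{chavanis} for the damped and confined case. The energy argument for \eqref{eq:ball} and generic convergence to a local minimum are also classical \cite{attouch}. The Lyapunov functions and rate formulas below are due to \cite{TOL}, building on \cite{wang}. What we add is that the form \eqref{eq:ball} survives regularization, and that the rates of \cite{TOL} are eigenvalues of a symmetric matrix. This merges the three regimes into one calculation. The inequality $\log w\ge1-1/w$ replaces the transport argument.

\subsection{Contributions}
The paper proceeds as follows, and uses no result of \cite{TOL}.
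\begin{itemize}
\item Section~\ref{sec:prox} evaluates the regularized Wasserstein proximal on Gaussians.
\item Section~\ref{sec:ball} reduces ARWP to \eqref{eq:ball}, and shows that every solution tends to an equilibrium.
\item Section~\ref{sec:conv} proves the convergence results. The main theorem is in Section~\ref{ssec:main}, which can be read directly after Section~\ref{sec:ball}. It holds without the lower bound on the damping imposed in \cite{TOL}.
\end{itemize}
One clause of \cite[Prop.~3]{TOL}, convergence from \emph{every} Gaussian initial state, is false as printed. We determine the exceptions exactly, and Appendix~\ref{app} shows that they occur even with zero initial momentum.

\section{Regularized Wasserstein Proximal of a Gaussian}\label{sec:prox}
Only the kernel representation of the operator is needed. As in the analysis of \cite{TOL}, the inverse temperature is $1$.

\begin{definition}[\cite{kernel}]
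For $T>0$, the measure $\wprox_{T,V}\rho$ has density $\int K(x,x')\,\rho(\mathrm dx')$, where $K(\cdot,x')$ is the probability density proportional to
\[
\exp\Big(-\frac{V(x)}2-\frac{\|x-x'\|^2}{4T}\Big).
\]
For $T=0$, the operator is the identity.
\end{definition}

From now on $V(x)=x^\top\Lambda^{-1}x/2$, where $\Lambda$ is positive definite with extreme eigenvalues $\lambda_{\min}\le\lambda_{\max}$, and $0\le T<\lambda_{\min}$. Write $K_+=I+T\Lambda^{-1}$.

\begin{lemma}[\cite{noise}]\label{lem:prox}
For $\Sigma\succeq0$, we have $\wprox_{T,V}\gN(0,\Sigma)=\gN(0,\tilde\Sigma)$, where $\tilde\Sigma=2TK_+^{-1}+K_+^{-1}\Sigma K_+^{-1}$.
\end{lemma}
\begin{proof}
Completing the square shows that $K(\cdot,x')$ is the density of $\gN(K_+^{-1}x',2TK_+^{-1})$. Now average over $x'\sim\gN(0,\Sigma)$.
\end{proof}

\section{ARWP as a Heavy Ball Equation}\label{sec:ball}
We keep the commuting setting of \cite{TOL}: $X_0\sim\gN(0,\Sigma_0)$ and $P_0=G_0X_0$, where $\Sigma_0\succ0$, $G_0$ and $\Lambda$ are diagonal in a common orthonormal basis. The ARWP algorithm starts from $G_0=0$. Lower case letters denote entries in one eigendirection, and we put
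\[
c\coloneqq 2Tk_+^{-1}=\frac{2T\lambda}{\lambda+T}\in[0,\lambda).
\]
With $\sigma_t$ the variance of $X_t$ and $P_t=g_tX_t$, the system studied in \cite{TOL} is
\begin{equation}\label{eq:cov}
\dot\sigma=2g\sigma,\qquad \dot g=-ag-g^2-\lambda^{-1}+\ts^{-1},\qquad \ts=c+k_+^{-2}\sigma.
\end{equation}
The second equation is of Riccati type, which suggests writing $g=\dot y/y$. Denote the KL divergence of $\gN(0,s)$ from $\gN(0,\lambda)$ by $\KL(s,\lambda)=\frac12(\frac s\lambda-1-\log\frac s\lambda)$, and define
\begin{equation}\label{eq:U}
U(y)\coloneqq\KL(c+y^2,\lambda),\qquad\text{so that}\qquad U'(y)=\Big(\frac1\lambda-\frac1{c+y^2}\Big)y.
\end{equation}
Let $y_*=\sqrt{\lambda-c}$. For $T>0$, the potential $U$ is a double well on $\R$, with minima at $\pm y_*$ and a local maximum at $0$. For $T=0$ we restrict it to $y>0$, where $y_*$ is its only critical point.

\begin{lemma}\label{lem:ball}
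The solution of \eqref{eq:ball} with $y_0=\sqrt{\sigma_0}/k_+$ and $\dot y_0=g_0y_0$ exists for all $t\ge0$. It tends to a critical point of $U$, and $\dot y_t\to0$. The particles $X_t=(y_t/y_0)X_0$, defined in each eigendirection, solve \eqref{eq:arwp}, and
\[
\sigma=k_+^2y^2,\qquad \ts=c+y^2,\qquad g=\dot y/y
\]
solve \eqref{eq:cov} wherever $y\ne0$.
\end{lemma}
\begin{proof}
The energy $H=\dot y^2/2+U(y)$ has compact sublevel sets and satisfies $\dot H=-a\dot y^2$, so the solution is global. By LaSalle's invariance principle \cite{teschl}, its limit set is a connected invariant subset of $\{\dot y=0\}$. Such a set consists of equilibria. There are at most three of these, so it is a single point.

The variance of $X_t$ is $k_+^2y_t^2$, so $\ts=c+y^2$ by Lemma~\ref{lem:prox}. Hence \eqref{eq:arwp} reads $\ddot X+a\dot X+(\lambda^{-1}-\ts^{-1})X=0$, which is \eqref{eq:ball} multiplied by $X_0/y_0$. Finally, $\dot g+g^2=\ddot y/y$ gives \eqref{eq:cov}.
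\end{proof}

At a zero of $y$, the particles pass smoothly through the origin while $g$ blows up. All statements below concern this global solution, which extends the maximal solution of \eqref{eq:cov}. Both wells correspond to $\ts=\lambda$, that is, to the stationary covariance $\Sigma_\infty=\Lambda-T^2\Lambda^{-1}$.

\section{Convergence for Gaussian Targets}\label{sec:conv}
We first recover the asymptotic rates \cite[Props.~1, 2]{TOL}, and then prove the main theorem. Two textbook facts about an equilibrium of a smooth planar vector field are used \cite{teschl}.
\begin{itemize}
\item \emph{Linearized stability.} If the eigenvalues of the Jacobian have real parts below $-\delta<0$, the equilibrium is asymptotically stable, and solutions tending to it do so as $\gO(e^{-\delta t})$.
\item \emph{Stable manifold theorem.} If the Jacobian has negative determinant, exactly two nonconstant orbits tend to the equilibrium, and they arrive from opposite directions.
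\end{itemize}

\subsection{Asymptotic Rate in Continuous Time}
The linearization of \eqref{eq:ball} at either well has characteristic polynomial
\begin{equation}\label{eq:char}
\chi^2+a\chi+\omega,\qquad \omega=\omega(\lambda)\coloneqq U''(y_*)=\frac{2(\lambda-c)}{\lambda^2}=\frac2\lambda\,\frac{\lambda-T}{\lambda+T}.
\end{equation}
Its decay rate is $\alpha(\omega)\coloneqq\frac12\big(a-\sqrt{\max(a^2-4\omega,0)}\big)$. Let $m$ and $L$ be the minimum and maximum of $\omega$ on $[\lambda_{\min},\lambda_{\max}]$.

\begin{proposition}\label{prop:cts}
If $\Sigma_t\to\Sigma_\infty$, then $\|\Sigma_t-\Sigma_\infty\|=\gO(e^{-\alpha(m)t})$, with an additional factor $t$ when $a^2=4m$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ball}, in each eigendirection the displacement $\xi$ of $(y,\dot y)$ from one of $(\pm y_*,0)$ tends to zero. It solves $\dot\xi=J\xi+\gO(|\xi|^2)$, with $\|e^{tJ}\|=\gO((1+t)^je^{-\alpha(\omega)t})$, where $j=1$ if $a^2=4\omega$ and $j=0$ otherwise. Linearized stability gives $|\xi|^2=\gO(e^{-3\alpha(\omega)t/2})$, so by variation of constants $\xi$ obeys the same bound as $e^{tJ}$. Lastly $\alpha(\omega)\ge\alpha(m)$, strictly if $a^2=4\omega>4m$.
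\end{proof}
The factor $t$ comes from the double root. In \cite{TOL} it is recorded just before Proposition 1, though not in its statement.

\subsection{Linearized Rate in Discrete Time}
The linear iteration analyzed in \cite{TOL} multiplies $(\ts-\lambda,g)$ by $I+\eta A$, where $\eta$ is the step-size and
\[
A=\begin{bmatrix}0&2(\lambda-c)\\-\lambda^{-2}&-a\end{bmatrix}.
\]
Its mixing rate is the largest spectral radius of $I+\eta A$ over the eigendirections. Let $\kappa=\lambda_{\max}/\lambda_{\min}$.

\begin{proposition}\label{prop:disc}
Let $T\le\lambda_{\min}/(1+\sqrt2)$. For both $(a,\eta)=(2\sqrt m,\sqrt m/L)$ and $(a,\eta)=(2\sqrt L,1/\sqrt L)$, the mixing rate is
\begin{equation}\label{eq:mix}
\sqrt{1-\frac mL}=\sqrt{1-\kappa^{-1}\frac{\lambda_{\max}-T}{\lambda_{\max}+T}\,\frac{\lambda_{\min}+T}{\lambda_{\min}-T}}.
\end{equation}
At $T=\lambda_{\min}/(1+\sqrt2)$, this equals $1-\frac{1+\sqrt2}2\kappa^{-1}+\gO(\kappa^{-2})$.
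\end{proposition}
\begin{proof}
The derivative $\omega'$ has the sign of $2T^2-(\lambda-T)^2\le0$, so $L=\omega(\lambda_{\min})$ and $m=\omega(\lambda_{\max})$. The eigenvalues $\chi_\pm$ of $A$ are the roots of \eqref{eq:char}. For the first choice they are conjugate, and $|1+\eta\chi_\pm|^2=1-a\eta+\eta^2\omega$ has maximum $1-m/L$ at $\omega=L$. For the second, $(1+\eta\chi_\pm)^2=1-\omega/L$ has the same maximum at $\omega=m$. At the largest $T$, the last fraction in \eqref{eq:mix} is $1+\sqrt2$.
\end{proof}

\begin{remark}
The kinetic Langevin drift has characteristic polynomial \eqref{eq:char} with $\omega=1/\lambda$. Its covariance equation therefore has eigenvalues $2\chi_+$, $2\chi_-$ and their mean. The same calculation with halved step-sizes gives the rate $\sqrt{1-\kappa^{-1}}$, which exceeds \eqref{eq:mix} when $T>0$ and $\kappa>1$. This is the comparison made in \cite{TOL}.
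\end{remark}

\subsection{Global Convergence and Non-Asymptotic Decay}\label{ssec:main}
We now prove the main theorem, beginning with its qualitative part. Say that a solution \emph{collapses} if $\sigma_t\to0$.

\begin{proposition}\label{prop:conv}
For every $a>0$ and $T\in[0,\lambda)$, each solution either satisfies $(\ts_t,g_t)\to(\lambda,0)$ or collapses.
\begin{enumerate}[(a)]
\item If $T=0$, no solution collapses. If $T>0$, exactly one does, up to a shift of time.
\item If $a\ge2\lambda^{-1/2}$, no solution with $g_0\ge-\lambda^{-1/2}$ collapses.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ball}, $(y,\dot y)$ tends to $(\pm y_*,0)$ or, only if $T>0$, to $(0,0)$. The Jacobian at the origin has determinant $U''(0)=\lambda^{-1}-c^{-1}<0$, so exactly two nonconstant orbits tend to it. They are exchanged by $y\mapsto-y$, and thus give the same $(\sigma,g)$.

For (b), note that $\dot g=\lambda^{-1/2}(a-2\lambda^{-1/2})+\ts^{-1}>0$ whenever $g=-\lambda^{-1/2}$. Hence $g_t\ge-\lambda^{-1/2}$ and $y_t\ge y_0e^{-t/\sqrt\lambda}>0$ for all $t$. So $\dot y+ay=(g+a)y$ is positive, and its derivative $-U'(y)$ is positive while $y<y_*$. It therefore cannot tend to zero together with $y$.
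\end{proof}

For the quantitative part, fix any constant $\zeta$ with
\begin{equation}\label{eq:zeta}
\zeta\ge1,\qquad \zeta^{-1}<a\sqrt\lambda\le2\zeta.
\end{equation}
Every $a>0$ admits such a $\zeta$. The underdamped and critical cases \cite[Prop.~3]{TOL} are $\zeta=1$, and the overdamped case \cite[Prop.~4]{TOL} is $\zeta=a\sqrt\lambda/2$. Following that work, define
\begin{gather*}
b_\pm=\lambda^{-1/2}\pm\ts^{-1/2},\qquad p=a\zeta-\lambda^{-1/2}+c\ts^{-3/2},\qquad \theta=\frac{\ts-c}{\ts(2\sqrt\lambda\,b_+-1)},\\
\gF=\zeta^{-1}(\ts-c)(b_-+\zeta g)^2+2\zeta\KL(\ts,\lambda).
\end{gather*}

\begin{proposition}\label{prop:main}
Let $T\in[0,\lambda)$ and assume \eqref{eq:zeta}. At every time with $\sigma_t>0$, the following hold.
\begin{enumerate}[(a)]
\item Both roots $r$ of
\begin{equation}\label{eq:quad}
4(p-rb_+\theta)(1-r)b_+-\zeta^{-2}p^2=0
\end{equation}
are real and positive, and the smaller one satisfies
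\begin{equation}\label{eq:decay}
\dot\gF\le-\gamma\gF,\qquad \gamma\coloneqq 2rb_+\theta/\zeta.
\end{equation}
\item If $a=2\lambda^{-1/2}$, $\zeta=1$ and $\ts^2\ge c\lambda$, then $\gamma\ge\lambda^{-1/2}(1-c/\ts)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $h=yb_-=\lambda^{-1/2}y-y/\sqrt{c+y^2}$ and $z=h+\zeta\dot y$. Then
\[
\gF=z^2/\zeta+2\zeta U,\qquad U'=b_+h,\qquad h'(y)=\lambda^{-1/2}-c\ts^{-3/2}=a\zeta-p.
\]
Equation \eqref{eq:ball} thus says $\dot z=-p\dot y-\zeta U'$. Since $\zeta\dot y=z-h$,
\begin{equation}\label{eq:id}
-\tfrac12\dot\gF=\frac p\zeta z\dot y+(z-\zeta\dot y)U'=\frac p{\zeta^2}z(z-h)+b_+h^2=v^\top Mv,
\end{equation}
where
\[
v=\begin{bmatrix}\sqrt\theta\,z/\zeta\\ h\end{bmatrix},\qquad
M=\begin{bmatrix}p/\theta&-p/(2\zeta\sqrt\theta)\\-p/(2\zeta\sqrt\theta)&b_+\end{bmatrix}.
\]
From \eqref{eq:zeta} and $c<\ts$ we get $0<p<2\zeta^2b_+$, so $M$ is positive definite. The left side of \eqref{eq:quad} is $4\theta\det(M-rb_+I)$. Hence both roots are positive, and for the smaller one, $rb_+$ is the least eigenvalue of $M$.

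Next let $w=\sqrt{\ts/\lambda}$, so that $\ts b_-^2=(w-1)^2$ and $2\sqrt\lambda\,b_+-1=1+2/w$. As $\log w\ge1-1/w$,
\[
2U=w^2-1-2\log w\le w^2-3+2/w=(w-1)^2(1+2/w)=h^2/\theta.
\]
This says that $\theta\gF/\zeta\le|v|^2$. Therefore $\dot\gF\le-2rb_+|v|^2\le-\gamma\gF$, which proves (a).

For (b), let $\nu=b_+-\lambda^{-1/2}/2$, so that $2\nu\theta=\lambda^{-1/2}(1-c/\ts)$. The lower right entry of $M-\nu I$ is positive. Since now $p=\lambda^{-1/2}+c\ts^{-3/2}$,
\[
4\theta\det(M-\nu I)=2\lambda^{-1/2}p-\lambda^{-1}(1-c/\ts)-p^2=\frac{c(\ts^2-c\lambda)}{\lambda\ts^3}\ge0.
\]
Thus $M\succeq\nu I$, that is, $rb_+\ge\nu$.
\end{proof}

If the solution does not collapse, then $\gamma_t$ has a positive limit. So $\gF_t$ decays exponentially, and so does $|\ts_t-\lambda|=\gO(\sqrt{\gF_t})$. At critical damping, (b) applies for all large $t$ because $\lambda^2>c\lambda$, and its lower bound differs from $\lambda^{-1/2}(1-c/\lambda)$ by an integrable function of $t$. Gr\"onwall's inequality then gives the remaining assertion of \cite[Prop.~3]{TOL},
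\[
\gF_t=\gO\Big(\exp\Big(-\frac{\lambda-T}{\lambda+T}\,\lambda^{-1/2}\,t\Big)\Big).
\]

\begin{remark}
The statement of \cite[Prop.~3(2)]{TOL} prints $p$ with its value at $a=2\lambda^{-1/2}$, whereas the proof there uses the $p$ above. The dependence on $a$ is necessary: for $T=0$, $\zeta=1$ and $\ts=\lambda$, identity \eqref{eq:id} reads $\dot\gF=-2(a-\lambda^{-1/2})\gF$.
\end{remark}

The result in $\R^d$ follows by addition. Taking $a\ge2\lambda_{\min}^{-1/2}$ and $\zeta_i=a\sqrt{\lambda_i}/2$ below gives \cite[Cor.~1]{TOL}.

\begin{corollary}
Let $a>0$ and $T\in[0,\lambda_{\min})$. In each eigendirection choose $\zeta_i$ satisfying \eqref{eq:zeta}, and let $\gF_i,\gamma_i$ be as above. Whenever $\Sigma_t\succ0$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_{i=1}^d\gF_i\le-\Big(\min_i\gamma_i\Big)\sum_{i=1}^d\gF_i.
\]
If $a\ge2\lambda_{\min}^{-1/2}$ and $G_0=0$, then $(\tilde\Sigma_t,G_t)\to(\Lambda,0)$ for every $\Sigma_0\succ0$ commuting with $\Lambda$.
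\end{corollary}
\begin{proof}
Sum \eqref{eq:decay} over $i$, using $\gF_i\ge0$. The last claim is Proposition~\ref{prop:conv}(b).
\end{proof}

\section{Discussion}
On commuting Gaussians, ARWP is a family of independent heavy balls. Regularization has two effects on their potential. It reduces the curvature at the wells by the factor $(\lambda-T)/(\lambda+T)$, which accounts for the better conditioning in Proposition~\ref{prop:disc}. It also makes the barrier at zero variance finite, which accounts for the collapsing orbit.

The substitution applies in discrete time as well. The matrix $I+\eta A$ is an explicit Euler step, while the symplectic scheme implemented in \cite{TOL}, applied to Gaussian laws, becomes exactly Polyak's iteration
\[
y_{k+1}=y_k+(1-a\eta)(y_k-y_{k-1})-\eta^2U'(y_k).
\]
Results on that iteration can therefore be used to tune the algorithm. We have not treated non-commuting covariances, for which the eigendirections no longer decouple.

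\appendix
\section{Collapse from zero initial momentum}\label{app}
This appendix is not needed for the proofs above. It shows that the exception in Proposition~\ref{prop:conv} cannot be removed by assuming $g_0=0$, and that the damping threshold in part (b) is sharp.

\begin{proposition}
If $0<T<\lambda$ and $0<a<2\lambda^{-1/2}$, then for some $\sigma_0>0$ the solution of \eqref{eq:cov} with $g_0=0$ exists for all $t\ge0$ and collapses.
\end{proposition}
\begin{proof}
Start \eqref{eq:ball} from $(y_0,0)$ with $y_0>0$. Let $S_-$ be the set of $y_0$ for which $y$ takes a negative value, and $S_+$ the set for which $y$ stays positive and tends to $y_*$. These sets are disjoint. They are open, by continuous dependence on $y_0$ and the asymptotic stability of $(y_*,0)$. Also $y_*\in S_+$.

The function $u=y/y_0$ starts from $(u,\dot u)=(1,0)$ and satisfies
\[
\big|\ddot u+a\dot u+\lambda^{-1}u\big|=\frac{|y|}{y_0(c+y^2)}\le\frac1{2\sqrt c\,y_0}.
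\]
As $y_0\to\infty$, it converges locally uniformly to a nonzero solution of $\ddot u+a\dot u+\lambda^{-1}u=0$. That solution changes sign because $a^2<4/\lambda$, so $S_-$ is nonempty too.

Since $(0,\infty)$ is connected, some $y_0$ lies in neither set. Its solution is nonnegative. It never vanishes, since at a zero it would be at the equilibrium $(0,0)$. It does not tend to $y_*$, so by Lemma~\ref{lem:ball} it tends to $0$.
\end{proof}

\end{document}
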